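# How Deep Must a Monotone Neural Network Be? An Answer for Every Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone neural networks (MNNs), which combine non-negative weights with non-decreasing activations, are a standard model for the cumulative conditional intensity function (CCIF) of a temporal point process. Recent work argues that their expressive power is structurally limited. We determine exactly when this is so. To any family of continuous non-decreasing activations on the real line we attach two scalar functions, its increment moduli. The depth needed to approximate all monotone functions of one variable to accuracy $\varepsilon$ equals, up to a constant factor, the number of iterations these moduli take to carry $1/\varepsilon$ below $\varepsilon$. In every dimension, MNNs are universal exactly when the activations are neither all convex nor all concave. A fixed depth is universal exactly when two one-sided doubling conditions both fail, and then three hidden layers suffice. For all other universal families the depth grows at a rate between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$, and both rates occur. Finally, every smooth universal family approximates positive $C^p$ intensities at rate $N^{-p+o(1)}$ with $N$ neurons, whereas rational quadratic splines saturate.

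## I. Introduction

Temporal point processes (TPPs) describe events that arrive at irregular times, such as earthquakes, trades and neuronal spikes. Their likelihood involves both the conditional intensity function (CIF) and its integral, the CCIF. Omi et al. [2] proposed to represent the CCIF by an MNN and differentiate it, so that no quadrature is needed.

Wan, Kong and Zhou [1] argue that this design leads to deadlocks. Convex activations forbid a decaying CIF, bounded activations bound the CCIF, and a logarithmic change of time brings further defects. They therefore replace the network by Monotone Alternating Splines (MAS). Their analysis treats particular kinds of activation and leaves a basic question open: *which activations cause a structural failure, and how much depth repairs it?*

For unconstrained networks the answer is classical. With a continuous activation, one hidden layer is universal exactly when the activation is not a polynomial [3]. For MNNs, saturation is known to be sufficient [8] and convexity is known to be an obstruction [9]. To our knowledge, no characterization has appeared.

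Our answer depends only on how unevenly an activation can grow over two adjacent intervals. There are three regimes.

**(1) No depth suffices.** This happens exactly when the activations are all convex or all concave.

**(2) The depth must grow with the accuracy.** Outside the first regime, this happens when the increment over an interval is always at least a fixed fraction of the increment over the next interval of equal length, or when the mirror statement holds. We call this the *doubling deadlock*. It affects SELU, $x+\tanh x$, $x^3$, and leaky ReLU combined with its point reflection.

**(3) A fixed depth suffices.** In all remaining cases, two hidden layers are universal in one variable and three are universal in any dimension.

The main contributions are these.

- We determine the required depth, up to a constant factor, for every family of continuous non-decreasing activations on $\mathbb R$ (Theorem 2).
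- We give necessary and sufficient conditions for universality in every dimension, at fixed and at unrestricted depth (Theorem 3). The positive results carry over to the CIF and the likelihood (Corollary 2).
- We prove an approximation rate for every smooth universal family. On the self-correcting benchmark of [1], it is faster than any rate MAS can attain with rational quadratic pieces (Theorem 4).

Sections II and III give background and definitions. Section IV presents the obstruction and Section V the constructions that match it. Section VI states the main theorems, and Section VII applies them to specific activations. Proofs are in the Appendix.

## II. Related Work

### A. CCIF Modeling

The MNN parameterization of the CCIF comes from [2]. Its saturation and its incorrect value at time zero were noted in [10] and revisited in [1]. Spline alternatives include [1] and [11]. The approximation gap proved in [1] concerns convex activations, and Theorem 1 extends the inequality behind it to all activations.

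### B. Universality of Monotone Networks

Sill [4] proved universality for min–max networks, and Daniels and Velikova [5] treated sigmoidal networks whose depth grows with the dimension. Mikulincer and Reichman [6] showed that three hidden layers of thresholds suffice. Runje and Shankaranarayana [7] combined a convex activation with its point reflection.

The closest result is that of Sartor, Sinigaglia and Susto [8]: three hidden layers suffice when the activations saturate on alternating sides. We keep the three-layer scheme of [6], [8] and replace saturation by a weaker condition that is also necessary. The depth lower bounds in [12] concern a different question, the representation of multivariate convex functions by ReLU networks.

### C. Borrowed Techniques

Ratios of adjacent increments, and their behavior under composition, come from the theory of quasisymmetric maps [13], [14]. Smoothing an activation inside the closure of the network class follows [3]. Sharpening an S-shaped map by iteration goes back to Moore and Shannon [15], and the role of the Schwarzian derivative in such iterations is classical [16]. The halving argument in Lemma 2 is a standard form of Ekeland's principle [17]. The kernel correction in Theorem 4 follows an idea used for mixture densities [18].

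## III. Preliminaries

### A. TPPs and MNNs

For events $t_1<t_2<\cdots$ in $[0,T]$, a TPP with CIF $\lambda^*$ and CCIF $\Lambda^*$ has log-likelihood $\sum_n\log\lambda^*(t_n)-\Lambda^*(T)$. Between events, the CCIF is a non-decreasing function of the elapsed time.

Let $\Sigma$ be a non-empty family of continuous, non-decreasing, non-constant functions $\mathbb R\to\mathbb R$. An *MNN of depth $L$* is a map $x\mapsto w^\top z^{(L)}+b$, where

$$z^{(0)}=x,\qquad z^{(l)}_j=\sigma_{l,j}\big((W^{(l)}z^{(l-1)}+b^{(l)})_j\big),\qquad \sigma_{l,j}\in\Sigma .$$

All entries of $w$ and $W^{(l)}$ are non-negative. Biases and widths are unrestricted. We call $\Sigma$ *admissible* if its members are not all convex and not all concave.

Let $\mathcal C_L$ be the set of locally uniform limits on $\mathbb R$ of depth-$L$ MNNs with one input. It is closed under non-negative combinations, addition of constants, increasing affine changes of variable, and locally uniform limits. Also $\mathcal C_L\circ\mathcal C_{L'}\subset\mathcal C_{L+L'}$.

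By Riemann sums, $\mathcal C_1$ contains the convolution of any $\sigma\in\Sigma$ with a smooth compactly supported probability density. Zooming in on such a function at a point of positive slope shows that the identity is in $\mathcal C_1$. Hence $\mathcal C_L\subset\mathcal C_{L+1}$.

### B. Required Depth

We measure accuracy in the sense of Lévy, allowing an error of $\varepsilon$ in both time and value.

**Definition 1.** $D(\varepsilon)$ is the least $L\ge1$ such that, for every non-decreasing $F:\mathbb R\to[0,1]$, some MNN $f$ of depth $L$ satisfies

$$F(t-\varepsilon)-\varepsilon\le f(t)\le F(t+\varepsilon)+\varepsilon\qquad(0\le t\le1).$$

If there is no such $L$, then $D(\varepsilon)=\infty$.

For a CCIF whose intensity is at most $K$, this gives uniform error at most $(K+1)\varepsilon$.

### C. Increment Moduli

**Definition 2.** For $r\ge0$, let

$$\alpha(r)=\inf\frac{\sigma(x)-\sigma(x-rh)}{\sigma(x+h)-\sigma(x)},\qquad \beta(r)=\inf\frac{\sigma(x+rh)-\sigma(x)}{\sigma(x)-\sigma(x-h)} .$$

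The infima run over $\sigma\in\Sigma$, $x\in\mathbb R$ and $h>0$ with positive denominator. Write $\alpha^{\circ L}$ for the $L$-fold iterate. For $0<\varepsilon<1$, the *crossing time* is

$$\tau(\varepsilon)=\min\{L:\ \alpha^{\circ L}(1/\varepsilon)\le\varepsilon\ \text{ and }\ \beta^{\circ L}(1/\varepsilon)\le\varepsilon\}\in\{1,2,\dots,\infty\}.$$

Both moduli are non-decreasing. A *normalized neuron* is a function

$$f(s)=\frac{\sigma(x+hs)-\sigma(x)}{\sigma(x+h)-\sigma(x)} .$$

It has $f(0)=0$ and $f(1)=1$, and $\alpha(r)$ is the infimum of $-f(-r)$ over all normalized neurons.

## IV. Obstructions for Monotone Neural Networks

### A. An Inequality That Every MNN Obeys

**Theorem 1.** *Every $f\in\mathcal C_L$ satisfies, for all $x\in\mathbb R$, $h>0$ and $r\ge0$,*

$$f(x)-f(x-rh)\ge\alpha^{\circ L}(r)\,\big(f(x+h)-f(x)\big),\tag{1}$$

$$f(x+rh)-f(x)\ge\beta^{\circ L}(r)\,\big(f(x)-f(x-h)\big).\tag{2}$$

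*Moreover $\alpha(r)\le r$ and $\beta(r)\le r$. Both inequalities remain valid for networks with non-negative skip connections.*

The width does not appear in these bounds. If all activations are convex, then $\beta(r)=r$ and (2) says that $f$ is convex. This is the convexity restriction of [1], [9].

### B. The Doubling Deadlock

The condition $\alpha(1)>0$ says that doubling an interval to the right multiplies an activation's increment by a bounded factor. It is much weaker than concavity, but it still leaves a gap at every fixed depth.

**Corollary 1.** *Suppose $\alpha(1)>0$, and put $k=3\log_2(1+1/\alpha(1))$. Then $\alpha^{\circ L}(1/2)\ge2^{-k^L}$, and every MNN $f$ of depth $L$ satisfies*

$$\sup_{0\le t\le1}\big|f(t)-\max(t-\tfrac12,0)\big|\ge\tfrac18\,2^{-k^L}.$$

*The same statement holds with $\beta$ in place of $\alpha$ and target $\min(t,\frac12)$.*

The first target is the CCIF of a process with a refractory period. The second is the CCIF of an excitation that switches off.

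## V. Methodology

A monotone function is a non-negative combination of steps, so it is enough to build one sharp step. We track three adjacent intervals and try to move almost all the growth into the middle one.

**Definition 3.** Write $(a,c)\to_L(a',c')$ if some $f\in\mathcal C_L$ has

$$f(0)=0,\qquad f(1)=1,\qquad f(-a)\ge-a',\qquad f(1+c)\le1+c'.$$

These relations compose, and their depths add. A relation remains true if $a,c$ decrease or $a',c',L$ increase. Replacing each $\sigma$ by $-\sigma(-\,\cdot)$ and $f$ by $1-f(1-\cdot)$ exchanges $\alpha$ with $\beta$ and exchanges the two coordinates. So each lemma below has a mirror image.

The goal is $(1/\varepsilon,1/\varepsilon)\to_L(\varepsilon,\varepsilon)$. The difficulty is that a modulus controls only one side. A neuron that flattens the left interval may grow enormously on the right one.

### A. Gaining a Constant Factor on Both Sides

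**Lemma 1.** *Let $\Sigma$ be admissible. There is $r_0\in(0,1]$ such that for every $K\ge1$ some depth $L_K$ satisfies:*

1. *$(r,r)\to_{L_K}(r/K,r/K)$ for all $r\ge1$;*
2. *$(a,c)\to_{L_K}(a/K,c/K)$ for all $a,c\in(0,r_0]$.*

The proof iterates an S-shaped map. Activations such as $x^3$ have no S-shaped part, so the map has to be assembled from their third-order behavior.

### B. Removing One Side with One Neuron

Put $\kappa(\varepsilon)=1/\big(2\lceil 8\varepsilon^{-1}\log(1+1/\varepsilon)\rceil\big)$.

**Lemma 2.** *If $\alpha(1)=0$, then for every $\varepsilon\in(0,1]$ and every $a>0$, a single normalized neuron realizes $(a,\kappa(\varepsilon))\to_1(\varepsilon,\varepsilon)$.*

The essential point is that $\kappa(\varepsilon)$ depends on neither $a$ nor $\Sigma$.

### C. Attaining the Modulus

**Lemma 3.** *Let $\Sigma$ be admissible with $\alpha(1)>0$. There are $L_*$ and $r_1\in(0,r_0]$ such that:*

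1. *$(r,r)\to_{L_*}(r',r')$ with $r'=\max(\alpha(r),1)$, for all $r\ge1$;*
2. *$(a,c)\to_{L_*}(\max(\alpha(a),\varepsilon),\,c)$ whenever $0<\varepsilon\le a\le r_1$ and $0<c\le r_1$.*

Thus a bounded number of layers achieves the one-layer gain allowed by Theorem 1, at no cost on the other side.

## VI. Approximation Analysis

### A. The Depth Law

**Theorem 2.** *If $\Sigma$ is not admissible, then $D(\varepsilon)=\tau(\varepsilon)=\infty$ for all $\varepsilon\le1/16$. If $\Sigma$ is admissible, there is $C=C(\Sigma)$ such that, for all sufficiently small $\varepsilon$,*

$$\tau(\varepsilon)-C\ \le\ D(\varepsilon)\ \le\ C\,\tau(\varepsilon).$$

*In the admissible case, exactly one of the following holds:*

1. *$\alpha(1)=\beta(1)=0$, and $D(\varepsilon)\le2$ for all $\varepsilon$;*
2. *$\max(\alpha(1),\beta(1))>0$, and $C^{-1}\log\log(1/\varepsilon)\le D(\varepsilon)\le C\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$.*

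A question about networks of arbitrary width is therefore settled by iterating two scalar functions. There is also a gap: the required depth is either at most two or at least of order $\log\log(1/\varepsilon)$.

### B. Universality in Every Dimension

Call a class of MNNs *universal in dimension $d$* if it is uniformly dense in the continuous, coordinatewise non-decreasing functions on $[0,1]^d$.

**Theorem 3.** *Let $d\ge1$.*

1. *MNNs of some fixed depth are universal if and only if $\alpha(1)=\beta(1)=0$. In that case depth three suffices, and depth two suffices for $d=1$.*
2. *MNNs of unrestricted depth are universal if and only if $\Sigma$ is admissible.*

**Remark 1.** Theorems 1–3 also cover continuous non-decreasing gates $\Gamma:\mathbb R^m\to\mathbb R$, such as minimum, maximum and log-sum-exp. Take $\Sigma$ to be the non-constant restrictions $s\mapsto\Gamma(x+sv)$ with $v\ge0$. Each restriction is computed by one gate, so the constructions apply. The proof of Theorem 1 covers such gates as well.

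A likelihood also needs the derivative of the CCIF, conditionally on a history embedding $\mathbf h$. As in [2], we allow the first-layer weights on $\mathbf h$ to have either sign.

**Corollary 2.** *Let $\Sigma\subset C^1(\mathbb R)$ be admissible. Let $H\subset\mathbb R^m$ be compact and let $\lambda:[0,T]\times H\to(0,\infty)$ be continuous. For every $\varepsilon>0$ there is an MNN $f(t,\mathbf h)$ with $|\partial_tf-\lambda|\le\varepsilon$ on $[0,T]\times H$. Depth three suffices if $\alpha(1)=\beta(1)=0$.*

*If the true CIF after event $n$ is $\lambda(t-t_n,\mathbf h_n)$ and $\varepsilon<\min\lambda$, then the expected excess negative log-likelihood on $[0,T]$ is at most $T\varepsilon^2/(\min\lambda-\varepsilon)$.*

Here the fitted CCIF increment is $f(t,\mathbf h)-f(0,\mathbf h)$, which vanishes at $t=0$. Adding $\varepsilon t$ makes it unbounded and changes the CIF by only $\varepsilon$. So neither the initial condition nor saturation causes an approximation gap on an observation window.

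### C. Network Size and Comparison with MAS

**Theorem 4.**

1. *Let $\Sigma\subset C^\infty(\mathbb R)$ be admissible. Let $p\ge1$ be an integer, let $\lambda\in C^p[0,1]$ be strictly positive, and let $\gamma>0$. There is $C$ such that for every $N$ some MNN $f$ with at most $N$ neurons has*
$$\sup_{[0,1]}|f'-\lambda|\le CN^{-p+\gamma}.$$
2. *Let $f$ be a MAS with $M$ rational quadratic pieces, arbitrary knots, and one of the tails proposed in [1], namely a linear function or $c+bt-e^{-at}$ with $a>0$. Then, for an absolute constant $c_0>0$,*
$$\sup_{[0,1]}|f'(t)-e^t|\ge c_0(M+1)^{-4}.$$

The function $e^t$ is the CIF of the self-correcting process in [1] before its first event. On this target, the MNN error decays faster than every power of $N$ for each smooth admissible family.

### D. Activations with a Restricted Domain

The logarithm used in [2] is not defined on all of $\mathbb R$. For such activations, exactly one further obstruction to universality appears.

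**Proposition 1.** *Consider non-decreasing $C^3$ activations on open intervals, and MNNs on $[0,1]$ whose pre-activations stay in those intervals. These MNNs are universal if and only if each of the conditions*

$$\sigma''>0,\qquad\sigma''<0,\qquad 2\sigma'\sigma'''<3(\sigma'')^2\tag{3}$$

*holds for some activation at some point.*

For example, networks built from $\log$, $\tan$, the logit and increasing Möbius maps satisfy the first two conditions but not the third. They cannot approximate $e^t$ at any depth.

## VII. Examples

| Activations | Universal | At fixed depth | $D(\varepsilon)$ |
|---|---|---|---|
| ReLU, softplus, $e^x$ | no | no | $\infty$ |
| SELU | yes | no | $\Theta(\log\frac1\varepsilon)$ |
| $x+\tanh x$; leaky ReLU with its point reflection | yes | no | $\Theta(\log\frac1\varepsilon)$ |
| any non-affine increasing polynomial | yes | no | $\Theta(\log\frac1\varepsilon)$ |
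| $x^3+x^{1/3}$ | yes | no | $\Theta(\log\log\frac1\varepsilon)$ |
| $\sinh$; $\operatorname{arsinh}$ | yes | yes | $\le2$ |
| $\tanh$; ReLU with its point reflection | yes | yes | $\le2$ |

The universality statements in the first and last rows were known [8], [9]. SELU is often grouped with the convex activations [7], but its slope drops at the origin, and this is enough for universality. The activations $\sinh$ and $\operatorname{arsinh}$ saturate on neither side, so they fall outside the condition of [8].

## VIII. Conclusion

Two increment moduli decide whether MNNs are universal, whether a fixed depth suffices, and how fast the depth must otherwise grow. For CCIF modeling, the deadlocks of [1] can be avoided within the MNN class, for instance with three layers of $\operatorname{arsinh}$ units. Other natural repairs, such as $x+\tanh x$, fail at every fixed depth. These results concern approximation only. They do not address training, where splines may keep the practical advantages reported in [1].

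## Appendix: Proofs

### A. Proof of Theorem 1

Fix $x,h,r$. Say that $g$ has property $P(\rho)$ if

$$g(x)-g(x-rh)\ge\rho\,\big(g(x+h)-g(x)\big).$$

The input has $P(r)$. The property survives non-negative combinations, added constants and limits.

Let $g$ be non-decreasing with $P(\rho)$. Put $y=g(x)$ and $v=g(x+h)-g(x)\ge0$. Then $g(x-rh)\le y-\rho v$, so

$$\sigma(y)-\sigma(g(x-rh))\ge\sigma(y)-\sigma(y-\rho v)\ge\alpha(\rho)\big(\sigma(y+v)-\sigma(y)\big).$$

The last step is Definition 2, and it is trivial if $\sigma(y+v)=\sigma(y)$. Thus $\sigma\circ g$ has $P(\alpha(\rho))$. The same computation with vectors $g,y,v$ covers the gates of Remark 1.

Induction over the layers gives (1), and (2) is its mirror image. Applying them to the identity, which lies in $\mathcal C_1$, gives $\alpha(r)\le r$ and $\beta(r)\le r$. Hence the iterates are non-increasing in $L$, and the induction also allows skip connections. ∎

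### B. Proof of Corollary 1

Let $A=1+1/\alpha(1)$. For any $\sigma\in\Sigma$ and $y\in\mathbb R$, the function $m(u)=\sigma(y+u)-\sigma(y)$ satisfies

$$m(2u)\le A\,m(u)\qquad(u>0).\tag{4}$$

Given $0<r\le1/2$, let $j$ be the least integer with $2^jr\ge1+r$. Then $2^j\le3/r\le r^{-3}$. With $y=x-rh$, the ratio defining $\alpha(r)$ is at least

$$\frac{m(rh)}{m((1+r)h)}\ge A^{-j}\ge r^k.$$

Iterating gives $\alpha^{\circ L}(1/2)\ge2^{-k^L}$.

Put $\rho=\alpha^{\circ L}(1)\in[2^{-k^L},1]$, and let $e$ be the uniform error. Inequality (1) with $x=h=1/2$ and $r=1$ gives $2e\ge\rho(1/2-2e)$. Hence $e\ge\rho/8$. The case of $\beta$ is symmetric. ∎

### C. Proof of Lemma 1

We first construct the S-shaped map.

**Lemma 4.** *Suppose each condition in (3) holds at some point for some member of a family of non-decreasing $C^3$ functions on open intervals. Then some finite composition $G$ of members of the family and increasing affine maps has the following properties on an interval $[-\delta,\delta]$:*

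- *$G'>0$, and $G$ is strictly convex on $[-\delta,0]$ and strictly concave on $[0,\delta]$;*
- *$G$ has exactly three fixed points $u_-<0<u_+$, all interior;*
- *$\omega:=G'(0)>1$ and $\omega\,G'(u_\pm)<1$.*

*Proof.* At a zero of $\sigma'$ we also have $\sigma''=0$. So each condition in (3) forces $\sigma'>0$ at the point concerned. After affine changes we obtain functions $f_1,f_2,f_3$ with $f_i(0)=0$ and $f_i'(0)=1$, which satisfy the respective conditions at $0$.

For functions normalized in this way, put

$$\nu(f)=f''(0),\qquad s(f)=f'''(0)-\tfrac32f''(0)^2.$$

By the chain rule, both quantities add under composition. Replacing $f$ by $f(\theta x)/\theta$ multiplies them by $\theta$ and $\theta^2$ respectively. We have $\nu(f_1)>0$, $\nu(f_2)<0$ and $s(f_3)<0$.

If $\nu(f_3)=0$, put $g=f_3$. Otherwise choose $i\in\{1,2\}$ so that $\nu(f_i)$ and $\nu(f_3)$ have opposite signs. Let $g$ be the composition of $f_3$ with $m$ copies of $f_i(\theta x)/\theta$, where $\theta=|\nu(f_3)|/(m|\nu(f_i)|)$. Then $\nu(g)=0$, and $s(g)=s(f_3)+O(1/m)$ is negative for large $m$.

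Thus $g(x)=x-bx^3+o(x^3)$ and $g'(x)=1-3bx^2+o(x^2)$ with $b>0$. Choose $\delta$ so that $g'>0$ and $g'''<0$ on $[-\delta,\delta]$. Put $G=\omega g$ with $\omega>1$ close to $1$. The convexity claims follow from $g''(0)=0$.

On each side of $0$, the quotient $g(x)/x$ decreases strictly from $1$ as $|x|$ grows. So there is exactly one fixed point on each side, and $bu_\pm^2\sim\omega-1$ as $\omega\downarrow1$. Hence $G'(u_\pm)=1-2(\omega-1)+o(\omega-1)$, which gives $\omega G'(u_\pm)<1$. ∎

**Verification of (3).** Let $\Sigma$ be admissible. Convexity and concavity pass to limits. So among the mollified activations, all of which lie in $\mathcal C_1$, the first two conditions of (3) occur.

The third holds somewhere for every smooth, non-decreasing, non-affine $f$ on $\mathbb R$. Suppose not. On a component of $\{f'>0\}$, the positive function $y=(f')^{-1/2}$ would satisfy

$$y''=\frac{3(f'')^2-2f'f'''}{4(f')^{5/2}}\le0 .$$

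At a finite endpoint of the component we would have $y\to+\infty$, which is impossible for a concave function. So the component is $\mathbb R$. A positive concave function on $\mathbb R$ is constant, so $f$ would be affine.

Lemma 4 therefore provides a map $G$ in some $\mathcal C_L$. From now on, $G^n$ denotes its $n$-th iterate.

**Part 2.** On $[u_+,\delta]$ we have $0<G'\le G'(u_+)<1$, and the analogous bound holds on $[-\delta,u_-]$. For large $n$, the map $G^n$ contracts these intervals towards $u_\pm$ by a factor of at least $K$. Conjugating by the affine map that sends $u_-,u_+$ to $0,1$ proves part 2 with

$$r_0=\min\Big(1,\ \frac{\min(\delta-u_+,\,\delta+u_-)}{u_+-u_-}\Big).$$

**Part 1.** Put $u=\min(u_+,-u_-)$, $y=u^2/(3\delta K)$ and $\eta=u/(2K)$. Since $G^n(\pm y)\to u_\pm$, we can fix $n$ with $|G^n(\pm y)-u_\pm|\le\eta$. Then $G^n(y)-G^n(-y)\ge u$.

Given $r\ge1$, let $x=u/(2r+1)\ge u/(3r)$. The points $-u,-x,x,u$ cut out intervals with lengths in the ratio $r:1:r$. Consider the three increments of $G^n$.

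- If $x\ge y$, the outer increments are at most $\eta$ and the middle one is at least $u$. Their ratio is at most $1/K\le r/K$.
- If $x<y$, the outer increments are at most $\delta$. The middle one is at least $(x/y)u$, because $G^n$ fixes $0$, is concave on $[0,u]$ and is convex on $[-u,0]$. The ratio is at most $\delta y/(xu)\le r/K$.

Affine normalization of $G^n$ gives part 1. ∎

### D. Proof of Lemma 2

Put $B=\log(1+1/\varepsilon)$ and $m=\lceil8B/\varepsilon\rceil$, so that $\kappa(\varepsilon)=1/(2m)$. Fix an integer $n\ge2a$, and choose $\eta>0$ with $\log(1+1/\eta)\ge nB$. Since $\alpha(1)=0$, some normalized neuron has $f(-1)>-\eta$.

The function $\varphi=\log(f+\eta)$ is continuous and non-decreasing on $[-1,\infty)$, and $\varphi(1)-\varphi(0)\ge nB$. Call an interval *steep* if $\varphi$ increases by at least $B$ on it. One of the $n$ equal parts of $[0,1]$ is steep, and we start from it.

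Whenever $[x,x+\ell]$ is steep and $\varphi$ increases by at least $2B$ on $[x+\ell,x+2\ell]$, move to a steep half of the latter interval. The lengths halve and the intervals stay in $[0,3]$. By uniform continuity, the process stops. It ends at a steep interval $[x,x+\ell]$ with

$$x\ge0,\qquad \ell\le\frac1{2a},\qquad \varphi(x+2\ell)-\varphi(x+\ell)<2B .$$

Among the $m$ equal parts of $[x+\ell,x+2\ell]$, choose $[z,z+\ell/m]$ on which $\varphi$ increases by at most $2B/m\le\varepsilon/4$. Put $w=z-x\in[\ell,2\ell]$ and $E=f(z)+\eta$. Then $x-aw\ge-1$ and $\kappa(\varepsilon)w\le\ell/m$. Therefore

$$f(x)-f(x-aw)\le f(x)+\eta\le e^{-B}E=\frac{\varepsilon E}{1+\varepsilon},$$

$$f(z)-f(x)\ge(1-e^{-B})E=\frac{E}{1+\varepsilon},$$

$$f(z+\kappa(\varepsilon)w)-f(z)\le(e^{\varepsilon/4}-1)E\le\frac{\varepsilon E}{1+\varepsilon}.$$

The normalized neuron $s\mapsto\big(f(x+ws)-f(x)\big)/\big(f(z)-f(x)\big)$ has the required properties. ∎

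### E. Proof of Lemma 3

**Part 1.** Choose a normalized neuron with $f(-r)\ge-2r'$. Apply (1) with $L=1$ to the adjacent intervals $[-r,1]$ and $[1,2+r]$, which have equal length:

$$f(2+r)-f(1)\le\frac{f(1)-f(-r)}{\alpha(1)}\le\frac{3r'}{\alpha(1)} .$$

Hence $(r,r)\to_1(Kr',Kr')$ with $K=3/\alpha(1)$. Part 1 of Lemma 1 removes the factor $K$.

**Part 2.** Now put $K=2(1+1/\alpha(1))^2$, $r_1=r_0/K$ and $a'=\max(\alpha(a),\varepsilon)\le a$. Choose a normalized neuron with $f(-a)\ge-2a'$. By (4), $2f(4)\le K$. Average over dilations:

$$g(s)=\int_1^2f(\theta s)\,d\theta .$$

Then $g\in\mathcal C_1$, $g(0)=0$, $g(1)\ge1$ and $g(-a/2)\ge-2a'$. For $s\in[1,2]$ we have $g(s)=s^{-1}\int_s^{2s}f$, so

$$g'(s)=\frac{2f(2s)-f(s)-g(s)}{s}\le2f(4)\le K .$$

Thus $g/g(1)$ realizes $(a/2,c)\to_1(Ka',Kc)$. Using part 2 of Lemma 1 before and after this layer gives

$$(a,c)\to_{L_2}(a/2,c)\to_1(Ka',Kc)\to_{L_K}(a',c).\qquad∎$$

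### F. Proof of Theorem 2

For $0<\varepsilon<1$, let $S(\varepsilon)$ be the least $L$ with $(1/\varepsilon,1/\varepsilon)\to_L(\varepsilon,\varepsilon)$. Theorem 1 gives

$$\tau(\varepsilon)\le S(\varepsilon).\tag{5}$$

**Step 1: reduction to a step.** We show that for $\varepsilon\le1/16$,

$$S(8\varepsilon)\le D(\varepsilon)\le S(\varepsilon/2).\tag{6}$$

For the first inequality, let $f$ approximate $F=\mathbf 1_{[1/2,\infty)}$ as in Definition 1. Cut $[0,1]$ at $1/2-2\varepsilon$ and $1/2+\varepsilon$. Each outer interval is at least $1/(8\varepsilon)$ times as long as the middle one. The outer increments of $f$ are at most $2\varepsilon$, and the middle increment is at least $1-2\varepsilon$. Normalizing $f$ proves the inequality.

For the second, let $f$ realize $S(\varepsilon/2)$. Put $t_j=j\varepsilon/2$ and $f_j(t)=f(2(t-t_{j-1})/\varepsilon)$ for $1\le j\le\lceil2/\varepsilon\rceil$. On $[0,1]$,

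$$\mathbf 1\{t\ge t_j\}-\varepsilon/2\le f_j(t)\le\mathbf 1\{t>t_{j-1}\}+\varepsilon/2 .$$

The coefficients $F(t_j)-F(t_{j-1})$ are non-negative and sum to at most $1$. Hence

$$F(0)+\sum_j\big(F(t_j)-F(t_{j-1})\big)f_j(t)$$

lies between $F(t-\varepsilon)-\varepsilon/2$ and $F(t+\varepsilon)+\varepsilon/2$. It belongs to $\mathcal C_{S(\varepsilon/2)}$, so an MNN of that depth is within $\varepsilon/2$ of it on $[0,1]$.

**Step 2: non-admissible families.** Here $\alpha$ or $\beta$ is the identity, so $\tau=\infty$. Apply (5) and (6).

From now on $\Sigma$ is admissible and $\varepsilon$ is small. Use part 1 of Lemma 1 before a given network and part 2 after it. For each fixed $K\ge1$ this gives

$$S(\varepsilon)\le S(K\varepsilon)+2L_K\qquad\text{whenever }K\varepsilon<r_0.\tag{7}$$

Part 1 also shows that $S$ is finite everywhere. Iterating (7) with $K=2$ yields $S(\varepsilon)=O(\log(1/\varepsilon))$. By (6) and (7), $D(\varepsilon)=S(\varepsilon)+O(1)$. In view of (5), the main inequality will follow once we show $S(\varepsilon)=O(\tau(\varepsilon))$.

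**Step 3: the case $\alpha(1)=\beta(1)=0$.** Apply Lemma 2 with $a=1/\varepsilon$ and accuracy $\kappa(\varepsilon)$. The resulting neuron is finite at $1+1/\varepsilon$, so it realizes $(1/\varepsilon,1/\varepsilon)\to_1(\kappa(\varepsilon),c)$ for some finite $c$. The mirror image of Lemma 2 gives $(\kappa(\varepsilon),c)\to_1(\varepsilon,\varepsilon)$. Thus $S\le2\le2\tau$, and $D\le2$ by (6).

**Step 4: the remaining case.** By symmetry, assume $\alpha(1)>0$. Corollary 1 gives

$$\tau(\varepsilon)\ge\frac{\log\log_2(1/\varepsilon)}{\log k},\tag{8}$$

which proves the lower bound in item 2 of the theorem. If also $\beta(1)>0$, decrease $r_1$ so that it serves for both Lemma 3 and its mirror image.

Since $\alpha$ is non-decreasing and $\alpha(\rho)\le\rho$, the $n$-th iterate of $r\mapsto\max(\alpha(r),\rho)$ is $\max(\alpha^{\circ n}(r),\rho)$. Starting from $(1/\varepsilon,1/\varepsilon)$, we proceed as follows.

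- Apply part 1 of Lemma 3 a total of $\tau(\varepsilon)$ times, reaching $(1,1)$.
- Apply part 1 of Lemma 1 once, reaching $(r_1,r_1)$.
- Apply part 2 of Lemma 3 a total of $\tau(\varepsilon)$ times, reaching $(\varepsilon,r_1)$.

If $\beta(1)>0$, then $\tau(\varepsilon)$ applications of the mirror image of the last move reach $(\varepsilon,\varepsilon)$.

If $\beta(1)=0$, note that $\varepsilon/\kappa(\varepsilon)=O(\log(1/\varepsilon))$. So $O(\log\log(1/\varepsilon))$ applications of part 2 of Lemma 1 with $K=2$ reach $(\kappa(\varepsilon),r_1)$. By (8), these use $O(\tau(\varepsilon))$ layers. The mirror image of Lemma 2 then reaches $(\varepsilon,\varepsilon)$.

In both cases $S(\varepsilon)=O(\tau(\varepsilon))$. ∎

### G. Proof of Theorem 3

For necessity, restrict the network to a line in the first coordinate direction. Corollary 1 gives necessity in part 1, and Theorem 1 gives it in part 2.

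Suppose $\alpha(1)=\beta(1)=0$. For $d=1$, Theorem 2 and uniform continuity give universality at depth two.

For general $d$, the target and the network are both monotone, and the target is uniformly continuous. So it suffices to approximate on a fine grid, which we rescale to $X=\{0,\dots,n\}^d$. On $X$, a monotone function is a constant plus a non-negative combination of indicators of non-empty upward-closed sets. Fix such a set $A$ and $\varepsilon\in(0,1]$.

*Layer 1.* By the mirror image of Lemma 2, choose a normalized neuron $f_1$ with $f_1(1+n)\le1+1/(2d)$. For $y\in A$ put

$$g_y(x)=1+2\sum_{i=1}^d\big(f_1(x_i-y_i+1)-1\big).$$

For $x\in X$, we have $g_y(x)\ge1$ if $x\ge y$, and $g_y(x)\le0$ otherwise.

*Layer 2.* Choose $a>0$ with $g_y\ge-a$ on $X$ for all $y\in A$. By Lemma 2, choose a normalized neuron $f_2$ with $f_2(-a)\ge-\kappa(\varepsilon)/(2|A|)$. Then $g=2\sum_{y\in A}f_2(g_y)$ takes values in $[-\kappa(\varepsilon),0]$ on $X\setminus A$, and is at least $1$ on $A$.

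*Layer 3.* Choose $c>0$ with $g\le1+c$ on $X$. Let the neuron $f_3$ realize $(\kappa(\varepsilon),c)\to_1(\varepsilon,\varepsilon)$. Then $|f_3(g)-\mathbf 1_A|\le\varepsilon$ on $X$. This proves part 1.

For part 2, let $\Sigma'$ consist of the non-constant members of $\bigcup_L\mathcal C_L$. By Lemma 1, both moduli of $\Sigma'$ vanish at $1$. So depth-three MNNs over $\Sigma'$ are universal. Each such network uses finitely many activations, all lying in one $\mathcal C_L$. It is therefore a uniform limit on the cube of depth-$3L$ MNNs over $\Sigma$. ∎

### H. Proof of Corollary 2

By extending $\log\lambda$ continuously and smoothing, we may assume that $\lambda$ is smooth and positive on $\mathbb R^{1+m}$. Put $\Lambda(t,\mathbf h)=\int_0^t\lambda(s,\mathbf h)\,ds$, and choose $R$ with $H\subset[-R,R]^m$. For large $K$, the function

$$\Lambda(t,\mathbf h)+K\sum_i(h_i+h_i')$$

is non-decreasing in $(t,\mathbf h,\mathbf h')$ on $[-1,T+1]\times[-R,R]^{2m}$. Approximate it within $\eta$ by Theorem 3, and set $\mathbf h'=-\mathbf h$. This gives a network $g$ with $|g-\Lambda|\le\eta$.

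Let $\phi$ be a smooth probability density supported near $0$, and convolve in $t$. On $[0,T]\times H$,

$$|\partial_t(g*\phi)-\lambda|\le\eta\|\phi'\|_1+|\lambda*\phi-\lambda| .$$

Choose first $\phi$ and then $\eta$ to make this less than $\varepsilon/2$. Riemann sums for $g*\phi$ are networks of the same depth as $g$. Their time derivatives converge uniformly because $g$ is $C^1$. This gives $f$.

Write $\hat\lambda$ for the fitted CIF. Since $\Lambda^*$ compensates the counting process, the expected excess loss is

$$\mathbb E\int_0^T\Big(\lambda^*\log\frac{\lambda^*}{\hat\lambda}-\lambda^*+\hat\lambda\Big)dt .$$

By $\log x\le x-1$, the integrand is at most $(\lambda^*-\hat\lambda)^2/\hat\lambda$. ∎

### I. Proof of Theorem 4

**Part 1.** The activations are smooth, so Lemma 4 applies to them directly and $G$ is a finite chain of neurons. Put $u=\min(u_+,-u_-)$ and

$$\Delta=\omega^{-n},\qquad\Phi(t)=G^n(ut/2),\qquad Z=\Phi(2)-\Phi(-2)\ge2u .$$

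Then $\psi=Z^{-1}\Phi'\,\mathbf 1_{[-2,2]}$ is a probability density. All constants below are independent of $n$.

*The first absolute moment of $\psi$ is $O(\Delta)$.* Choose $y_0\in(0,u_+)$ with $\theta:=G'(y_0)<1/\omega$, and put $y_j=G^j(y_0)$ for $j\in\mathbb Z$. By concavity, $u_+-y_j\le u_+\theta^j$ for $j\ge0$, and $y_j\to0$ geometrically as $j\to-\infty$. Since $\log(G(y)/y)=\log\omega+O(y)$, it follows that $y_j\le C\omega^j$ for all $j\in\mathbb Z$. Hence

$$\int_0^{u_+}x\,(G^n)'(x)\,dx=\int_0^{u_+}G^{-n}(y)\,dy\le y_0y_{-n}+\sum_{j\ge0}(y_{j+1}-y_j)\,y_{j+1-n}\le C\Delta\sum_{j\ge0}(\theta\omega)^j .$$

The series converges. The negative side is treated in the same way.

*Derivative bounds.* Let $M_{n,j}=\sup_{[u_-,u_+]}|(G^n)^{(j)}|$. Then $M_{n,1}\le\omega^n$. For $j\ge2$, the chain rule and induction on $j$ give $M_{n+1,j}\le\omega M_{n,j}+C_j\omega^{nj}$, and so $M_{n,j}=O_j(\omega^{nj})$. Thus $|\psi^{(q)}|\le C_q\Delta^{-q-1}$ on $[-2,2]$.

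*Correction of the smoothing bias.* Extend $\lambda$ to a positive $C^p$ function on $\mathbb R$. Choose smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$ such that:

- $\chi_0$ equals $1$ on $[-\frac12,\frac32]$ and is supported in $[-1,2]$;
- $\chi_1$ equals $1$ on $[0,1]$ and is supported in $[-\frac12,\frac32]$.

Define

$$w_0=\chi_0\lambda,\qquad w_{i+1}=\chi_1\cdot(w_i-\psi*w_i),\qquad w=\sum_{i<p}w_i .$$

The moment bound gives $\|v-\psi*v\|_{C^j}\le C\Delta\|v\|_{C^{j+1}}$. So $\|w_i\|_{C^{p-i}}\le C\Delta^i$ for $i\le p$. The corrections are supported where $w_0$ is bounded below by a positive constant, so $w\ge0$ for large $n$. On $[0,1]$ the sum telescopes:

$$\psi*w=\lambda-w_p=\lambda+O(\Delta^p).$$

*Quadrature.* Fix an integer $q$. Divide $[-1,2]$ into $O(1/h)$ cells of length at most $h=\Delta^{1+(p+1)/q}$. On each cell, Gaussian quadrature for the measure $w(s)\,ds$ gives at most $q$ nodes $s_j$ and weights $c_j\ge0$ that integrate polynomials of degree less than $q$ exactly. For $t\in[0,1]$ and $s\in[-1,2]$ we have $|t-s|\le2$, so Taylor's theorem yields

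$$\Big|\sum_jc_j\psi(t-s_j)-(\psi*w)(t)\Big|\le C_qh^q\Delta^{-q-1}=C_q\Delta^p .$$

The MNN $f(t)=Z^{-1}\sum_jc_j\Phi(t-s_j)$ therefore satisfies $|f'-\lambda|=O(\Delta^p)$ on $[0,1]$. It has $O(\Delta^{-1-(p+1)/q}\log(1/\Delta))$ neurons. Choose $q$ large in terms of $p$ and $\gamma$, and then choose $n$ as large as the budget $N$ permits.

**Part 2.** Let $e_0$ be the error, and put $h=h_0/(M+1)$ for a small absolute constant $h_0$. One of the $M+1$ pieces contains an interval $[t_0,t_0+h]\subset[0,1]$. If that piece is the tail, then $f'$ is non-increasing there, while $e^t$ increases by at least $h$. So $e_0\ge h/2$.

Otherwise, after adding a constant to $f$, we have

$$|e^{t_0+s}-P(s)/Q(s)|\le e_0h\qquad(0\le s\le h),$$

where $P,Q$ have degree at most two and $\sup_{[0,h]}|Q|=1$. The function $E(s)=e^{t_0}Q(s)e^s-P(s)$ then satisfies $|E|\le e_0h$ on $[0,h]$.

This function lies in the six-dimensional solution space of $\partial^3(\partial-1)^3E=0$. On that space, $\|E\|=\max_{j\le5}|E^{(j)}(0)|$ is a norm. Some coefficient of $Q$ has absolute value at least $1/3$, so $\|E\|\ge c_1>0$. Taylor's theorem and equivalence of norms give

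$$\sup_{[0,h]}|E|\ge(c_2h^5-Ch^6)\|E\| .$$

For small $h_0$, it follows that $e_0\ge c_3h^4$. ∎

### J. Proof of Proposition 1

If all three conditions occur, Lemma 4 applies. The proof of part 1 of Lemma 1 then produces arbitrarily sharp steps, evaluating $G$ only on $[u_-,u_+]$. The sum of steps used to prove (6) gives universality.

If one of the first two conditions never occurs, then all networks are concave or all are convex.

Suppose the third never occurs. We use the Dobsch–Donoghue criterion [19]. It states that a $C^3$ function $\sigma$ on an open interval preserves the semidefinite order on $2\times2$ Hermitian matrices with spectrum in that interval if and only if

$$\begin{pmatrix}\sigma'&\sigma''/2\\ \sigma''/2&\sigma'''/6\end{pmatrix}\succeq0\quad\text{everywhere.}$$

Every activation meets this criterion. Where $\sigma'>0$, the determinant is non-negative by assumption. Where $\sigma'=0$, we have $\sigma''=0$ and $\sigma'''\ge0$.

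Preservation of the matrix order survives non-negative combinations, added constants, compositions and pointwise limits. The function $e^t$ fails the criterion on $(0,1)$, so it is not a limit of these networks. ∎

### K. Verification of the Examples

The activations in the first row are convex. All other families in the table are admissible, so $D(\varepsilon)=O(\log(1/\varepsilon))$ for them.

**Logarithmic depth.** If $\beta(r)\ge cr$ for all $r\ge1$ and some $c>0$, then $\tau(\varepsilon)=\Omega(\log(1/\varepsilon))$. This condition holds in each of the following cases.

- The slopes lie between two positive constants, as for $x+\tanh x$ and for leaky ReLU with its reflection.
- The activation is SELU. Up to a positive factor it equals $x$ for $x\ge0$ and $a(e^x-1)$ for $x<0$, with $a\approx1.67$. So $\sigma'(y)\ge\sigma'(x)/a$ for all non-zero $x<y$.
- The activation is a polynomial. By equivalence of norms, the mean of $\sigma'$ on $[x,x+rh]$ is at least a constant times its maximum on $[x-rh,x+rh]$.

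**Doubly logarithmic depth.** For each of $x^3$ and $x^{1/3}$, the ratio defining $\alpha(1)$ is a positive continuous function of $x/h$ that tends to $1$ at $\pm\infty$. So $\alpha(1)>0$ for their sum, and $\beta=\alpha$ by oddness.

Taking $x=0$ and letting $h\to\infty$ or $h\to0$ gives $\alpha(r)\le\min(r^3,r^{1/3})$. Hence $O(\log\log(1/\varepsilon))$ iterations carry $1/\varepsilon$ below $2$, and as many carry $1/2$ below $\varepsilon$. The passage from $2$ to $1/2$ takes $\tau(1/2)<\infty$ iterations.

**Fixed depth.** For $\sinh$, the ratio defining $\alpha(1)$ tends to $e^{-h}$ as $x\to\infty$. For $\operatorname{arsinh}$ and $\tanh$, it tends to $0$ along $x=-h$ as $h\to\infty$. For ReLU, it vanishes at $x=0$. Each of these families is invariant under point reflection, so $\alpha(1)=\beta(1)=0$. ∎
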